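# BETWEEN CUBE ROOT AND SQUARE ROOT ASYMPTOTICS

Claude

*Autonomous unpublished manuscript*

We classify the slow rates of convergence of finite-dimensional M-estimators with discontinuous criteria. Suppose that the criterion is piecewise smooth with transversal edges, that the observations have a smooth density with compact support, and that the estimator is consistent for an interior maximum with nonsingular Hessian. The limiting covariance may be degenerate. Then every smooth real function of the estimator either has error at most $n^{-1/2}$, up to a logarithmic factor, or has an absolutely continuous limit law at one of the rates
$$n^{-1/3},\quad n^{-4/9},\quad n^{-13/27},\quad\dots,\quad n^{-(1-3^{-k})/2},\quad\dots.$$
All these rates occur, and we identify the joint limit law. Beyond the first rate it involves a Gaussian field seen from its own maximum. We construct this conditioned field and prove that it is unique.

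*Key words and phrases.* Cube root asymptotics, mixed rates, sharp-edge effect, conditioned Gaussian field, empirical process, maximum score estimator.

## 1. Introduction.

Two rates dominate the theory of estimators defined by maximization. Smooth criteria give $n^{-1/2}$. Criteria with a moving discontinuity give $n^{-1/3}$, as Chernoff (1964) found for the mode and Kim and Pollard (1990) proved in general dimension. Kim and Pollard attributed the slower rate to a *sharp-edge effect*. Their limit law for the estimator requires the limiting Gaussian process to have nondegenerate increments. In effect, every direction in the parameter space must move an edge at positive speed.

That requirement fails as soon as a model has both smooth parameters and threshold parameters. Banerjee and McKeague (2007) treated the split point of a decision tree, where the smooth parameters inherit the cube root rate. Radchenko (2008) developed a general method for mixed rates, given a suitable decomposition of the criterion. Other extensions cover dependent data and shrinking bandwidths [Seo and Otsu (2018)] and set-valued estimators [Berthet and Einmahl (2022)]. These results do not say which rates are possible when nondegeneracy is dropped.

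The answer is that there are infinitely many, and that they form one explicit sequence.

To state the theorem we need a description of the edges. Let $Q$ be a finite measure on a space $\mathscr Z$. Let $\mathscr F$ be a finite-dimensional subspace of $L^\infty(Q)$ containing the constants, with essential supremum norm $\|\cdot\|$. The *edge field* is the continuous centered Gaussian process on $\mathscr F$ with
$$X(0)=0,\qquad \operatorname{var}(X(f)-X(f'))=Q|f-f'|.$$
Think of $\mathscr Z$ as the edge and of $f$ as a displacement of it. The displacement produced by $\theta\in\mathbb R^d$ will be, to second order,
$$\Phi(\theta)=A\theta+\tfrac12B(\theta,\theta)\in\mathscr F,$$
with $A$ linear and $B$ symmetric bilinear.

Put $K_1=\mathbb R^d$, $E_0=\{0\}$ and $L_1=A$. Given a linear map $L_k:K_k\to\mathscr F$, define
$$K_{k+1}=\ker L_k,\qquad H_k=K_k\ominus K_{k+1},\qquad E_k=E_{k-1}\oplus L_k(K_k).$$
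After a vector $t_k\in H_k$ has been chosen, define
$$L_{k+1}v=\Pi_k^\perp B(t_k,v)\qquad\text{for }v\in K_{k+1},$$
where $\Pi_k^\perp$ projects onto the $L^2(Q)$-orthogonal complement of $E_k$. For almost every choice of the vectors, $\dim H_k$ takes a fixed value $d_k$ (see Section 4). If $d_k=0$, all later dimensions vanish. Let $m\le d$ be the number of positive $d_k$. Finally, put
$$a_k=\tfrac12(1-3^{-k}).$$
Any $\theta$ determines a choice of vectors: let $t_k(\theta)$ be $n^{a_k}$ times the projection of $\theta$ on the space $H_k$ computed from $t_1(\theta),\dots,t_{k-1}(\theta)$.

Let $P_n$ be the empirical measure of $n$ independent observations from $P$. We choose affine coordinates in which the population maximum is at $0$ and the Hessian, assumed negative definite, is $-I$. Suprema are assumed measurable.

**1.1. MAIN THEOREM.** *Let $\{g(\cdot,\theta):\theta\in\Theta\}$ be a class of functions, with $0$ interior to $\Theta\subseteq\mathbb R^d$. Suppose:*

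(i) *$\theta_n\to0$ in probability and $P_ng(\cdot,\theta_n)\ge\sup_\theta P_ng(\cdot,\theta)-O_p(1/n)$;*

(ii) *$Pg(\cdot,\theta)=Pg(\cdot,0)-\frac12|\theta|^2+O(|\theta|^3)$;*

(iii) *for $\theta$ near $0$ and small $\delta$, we have $|g(\cdot,\theta)|\le C$ and*
$$P\sup_{|\theta'-\theta|\le\delta}|g(\cdot,\theta')-g(\cdot,\theta)|\le C\delta;$$

(iv) *for each small $R$, the centered Gaussian process $W$ with covariance $Pg(\cdot,\theta)g(\cdot,\theta')$ has a jointly Gaussian coupling with $X$ under which $Y=W-X\circ\Phi$ satisfies*
$$\operatorname{var}(Y(\theta)-Y(\theta'))\le C\big(R\|\Phi(\theta)-\Phi(\theta')\|+|\theta-\theta'|^2+R^3\big)\quad\text{for }|\theta|,|\theta'|\le R.$$

*Then, for some constant $C'$,*
$$\theta_n=\sum_{k=1}^m n^{-a_k}t_k(\theta_n)+O_p\big(n^{-1/2}\log^{C'}n\big),$$
*and $(t_1(\theta_n),\dots,t_m(\theta_n))\rightsquigarrow(\tau_1,\dots,\tau_m)$. Given $\tau_1,\dots,\tau_{k-1}$, which determine $E_{k-1}$, $H_k$ and $L_k$, the vector $\tau_k$ is distributed as the $t$-component of the unique maximizer of*
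$$X_{E_{k-1}}(u+L_kt)-\tfrac12|t|^2,\qquad u\in E_{k-1},\ t\in H_k.$$
*This conditional law has a density on $H_k$.*

Here $X_E$ is the *peak field*: the field $X$ conditioned to attain its maximum over the whole subspace $E$ at the origin. The conditioning event is null unless $E=\{0\}$, and Section 2 gives it a meaning.

Condition (iv) is a second-order version of Kim and Pollard's covariance condition. Section 5 shows that (iii) and (iv) hold for every piecewise smooth criterion with transversal edges, under a smooth density with compact support. The following classification therefore applies to all such problems that satisfy (i) and (ii).

**1.2. COROLLARY.** *Under the conditions of the main theorem, let $\psi$ be a twice continuously differentiable real function. Either $n^{a_k}(\psi(\theta_n)-\psi(0))$ converges to an absolutely continuous law for some $k\le m$, or*
$$\psi(\theta_n)-\psi(0)=O_p(n^{-1/2}\log^{C'}n).$$

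In particular, $|\theta_n|$ has exact order $n^{-1/3}$ if and only if $A\ne0$. This confirms the sharp-edge explanation for the class considered. But no exponent strictly between $1/3$ and $4/9$ is possible, while $4/9$ itself appears in a simple joint estimation problem (Example 6.2). The theorem stops at the square root scale. We do not remove the logarithm from the remainder, and we give no limit law for it.

For one-dimensional Brownian motion, the process seen from its maximum is the negative of a two-sided three-dimensional Bessel process; see Asmussen, Glynn and Pitman (1995), and Ivanovs (2018) for Lévy processes. Those results use the Markov property. For Gaussian fields, Molchan (1999) found persistence exponents, and Ota (2026) bounds sets of near-maximizers. We need the limiting conditional law itself.

Section 2 constructs that law. Section 3 gives a Gauss approximation accurate enough to survive the conditioning. Section 4 proves the main theorem, Section 5 verifies its conditions, and Section 6 gives examples.

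The exponents have a simple explanation. Suppose a change $\delta$ in some parameter moves the edge by $s\delta$. The noise is then of order $(s\delta/n)^{1/2}$ and the trend is of order $\delta^2$. They balance at $\delta=(s/n)^{1/3}$, and the usual case is $s=1$.

Now take a direction in which the edge has speed zero at $\theta=0$. The estimator is not at $0$ but at distance $n^{-1/3}$ from it, and there the speed can be of order $n^{-1/3}$. The resulting error is $n^{-4/9}$. That error can give speed to a third direction, and so on, with $a_{k+1}=(1+a_k)/3$. All other interactions between the levels turn out to be smaller than $n^{-1/2}$.

The difficulty is that the earlier coordinates have already moved to a peak of the random field. Each later coordinate explores a much smaller neighborhood of that peak, where the field is no longer Gaussian.

## 2. The edge field seen from its maximum.

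We use a white noise representation of the kind introduced by Chentsov (1957). Let $\xi$ be white noise on $\mathscr Z\times\mathbb R$ with intensity $Q\otimes\text{Lebesgue}$, and write $|S|$ for the measure of a set $S$. Then $X(f)=\xi(\Gamma(f))$, where
$$\Gamma(f)=\{(z,r):r\text{ lies between }0\text{ and }f(z)\}.$$
Record the noise by means of
$$\omega(f,\rho)=\xi(\Gamma(f)\cap\{|r|\le\rho\}),\qquad N(\rho)=\sup_{f\in\mathscr F}|\omega(f,\rho)|.$$
We regard $\omega$ as a continuous function on $\mathscr F\times[0,\infty)$, under uniform convergence on compacta. The *window* $(\alpha,\beta]$, for $0<\alpha<\beta$, is the set $\{\alpha<|r|\le\beta\}$. Notice that $X(f)$ depends only on the noise in $\{|r|\le\|f\|\}$.

The sets $\Gamma(f)$ form a VC class. Writing $\mathbb P$ for both probability and expectation, we have the standard entropy bounds
$$\mathbb PN(\rho)\le C\sqrt\rho,\qquad \mathbb P\sup_{\|f\|\le\rho,\ \|v\|\le\rho'}|X(f+v)-X(f)|\le C\sqrt{\rho'\log(2+\rho/\rho')}.\tag{2.1}$$
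All norms on $\mathscr F$ are equivalent, so there is a $c_0\in(0,1)$ for which
$$|\Gamma(f)\cap\{c_0\rho<|r|\le\rho\}|\ge c_0\rho\qquad\text{whenever }\|f\|\ge\rho.\tag{2.2}$$

Fix a constant $M$. A *system* is a finite collection of constraints $X(f)\le b_f$, with distinct nonzero $f$, such that
$$b_f\ge-M\sqrt{\|f\|}.$$
The *size* of a constraint is $\sigma_f=\sqrt{\|f\|}+b_f^+$. Let $\pi(b)>0$ be the probability that all the constraints hold, and let $\mu$ be the law of the noise conditional on that event. The constants below may depend on $M$, but not on the system.

No two of the variables $X(f)$ are proportional, so $\pi$ is continuously differentiable. Define $\lambda_f=\partial\log\pi(b)/\partial b_f\ge0$. Differentiating the Cameron–Martin formula along the drift $1_S$ gives
$$\mu\,\xi(S)=-\sum_f\lambda_f\,|S\cap\Gamma(f)|.\tag{2.3}$$

We use two convexity results. By Prékopa (1973), $\log\pi$ is concave. By Hargé (2004), a centered Gaussian vector $\xi$ conditioned on a convex set satisfies $\mu\Psi(\xi-\mu\xi)\le\mathbb P\Psi(\xi)$ for every convex $\Psi$.

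**2.1. LEMMA.** *For every system, every $s>0$ and every set $S$,*
$$\sum_{s\le\sigma_f\le2s}\lambda_f\le C/s\qquad\text{and}\qquad|\mu\,\xi(S)|\le C|S|^{1/2}.$$

PROOF. For a nonempty group $D$ of constraints, put $\lambda_D=\sum_D\lambda_f$ and $U=\min_D(b_f-X(f))$. Concavity gives
$$\mu\{U\ge x\}=\pi(b-x1_D)/\pi(b)\le e^{-x\lambda_D}.$$
Hence $\mu U\le1/\lambda_D$.

Cover the shell $\{\rho\le\|f\|\le2\rho\}$ by a bounded number of groups, each so small in diameter that $|\Gamma(f)\cap\Gamma(f')|\ge c\rho$ within the group. On such a group, (2.3) gives $\mu X(f)\le-c\rho\lambda_D$. From Hargé's inequality and (2.1),
$$1/\lambda_D\ge\mu U\ge c\rho\lambda_D-C\sqrt\rho.$$
Thus the multipliers in the shell sum to at most $C\rho^{-1/2}$. Summing over dyadic $\rho$ in (2.3), we obtain
$$|\mu\,\xi(S)|\le C\sum_\rho\rho^{-1/2}\min(\rho,|S|)\le C|S|^{1/2}.$$

Now consider the constraints with $s\le\sigma_f\le2s$, and let $c_1$ be a small constant. Those with $\sqrt{\|f\|}\ge c_1s$ lie in boundedly many shells and contribute at most $C/s$. The others have $b_f\ge s/2$. Since $\mu X(f)\le0$, they form a group with $\mu U\ge s/2-Cc_1s\ge s/4$. They contribute at most $4/s$. □

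Write $\ell(\sigma)=\sigma/(1+\log^2\sigma)$, with $\ell(0)=0$.

**2.2. COROLLARY.** (a) *The bounds (2.1) hold under $\mu$.*

(b) *Suppose $|b_f'-b_f|\le\varepsilon_i\sigma_f$ whenever $2^i\le\sigma_f<2^{i+1}$, where $\varepsilon_i\le\frac12$. Then*
$$|\log\pi(b')-\log\pi(b)|\le C\sum_i\varepsilon_i.$$

(c) *Given $\varepsilon>0$ and $C_0$, there are positive constants $c_\varepsilon,C_\varepsilon$ such that, with $\mu$-probability at least $1-\varepsilon$, every constraint satisfies*
$$X(f)\le b_f-c_\varepsilon\ell(\sigma_f),\tag{2.4}$$
*and, for all $y\ge0$ and $\|v\|\le C_0(1+y)$,*
$$X(f+v)-b_f-\tfrac12y^2\le C_\varepsilon-\tfrac14y^2-\tfrac12c_\varepsilon\ell(\sigma_f).\tag{2.5}$$
*The last inequality also covers $f=0$, $b_f=0$.*

PROOF. Part (a) follows from the lemma and Hargé's inequality.

Along the segment from $b$ to $b'$, the constraints form systems with constant $M+1$, and sizes change by at most a factor of 2. Integrate the gradient of $\log\pi$ to get (b).

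For (2.4), apply (b) with $\varepsilon_i$ a small multiple of $(1+i^2)^{-1}$. By (a), Markov's inequality and a union bound over dyadic $\rho,\rho'\ge1$, we also have, with probability at least $1-\varepsilon/2$,
$$|X(f+v)-X(f)|\le C_\varepsilon'(1+\|v\|)\log^3(2+\|f\|)\qquad\text{for all }f,v.$$
Together with (2.4), this implies (2.5). □

For a subspace $E$ of $\mathscr F$, let $\mathscr C_E$ be the event $\{X\le0\text{ on }E\}$.

**2.3. DEFINITION.** A probability law $\mu$ for $\omega$ is a *peak law* for $E$ if:

(i) $\sup_\rho\mu N(\rho)/\sqrt\rho<\infty$;

(ii) for each window, given the noise outside it, the noise inside is white noise conditioned on $\mathscr C_E$, this conditioning having positive probability almost surely.

Say that a sequence of systems, with a common $M$, *converges to $E$* if two conditions hold. First, along every sequence of constraints of bounded size, $b_f\to0$ and the distance from $f$ to $E$ tends to zero. Second, every nonzero point of $E$ is the limit of such a sequence.

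**2.4. THEOREM.** *Each subspace $E$ has exactly one peak law. If a sequence of systems converges to $E$, their conditional laws converge weakly to it.*

We write $X_E$ for the field $X$ under this law.

PROOF. We first show that subsequential limits are peak laws. This includes existence, because finite subsets of $E$ with $b_f=0$ provide a convergent sequence of systems.

The conditional laws $\mu_n$ are tight. Indeed, by Lemma 2.1 and Hargé's inequality, the expected modulus of continuity at distance $\delta$ exceeds the Gaussian one by at most $C\sqrt\delta$. Let $\mu$ be a subsequential limit. Property (i) follows from lower semicontinuity of $N(\rho)$. By (2.4), there is $\mu$-almost surely a $c>0$ with
$$X(f)\le-c\,\ell\big(\sqrt{\|f\|}\big)\qquad\text{for all }f\in E.\tag{2.6}$$

Fix a window $(\alpha,\beta]$. Replace the noise in it by independent white noise, obtaining $\tilde\omega$ and $\tilde X$. The difference $\tilde X-X$ is bounded, and it vanishes for $\|f\|\le\alpha$.

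Given $\omega$, the event $\{\tilde\omega\in\mathscr C_E\}$ has positive probability. To see this, delete the old contribution of the window. By (2.6) and continuity, the remaining field is bounded above on $E$. It is also less than a negative constant on $E\cap\{\alpha\le\|f\|\le\alpha'\}$, for some $\alpha'>\alpha$. A uniformly small new noise, plus a large negative constant drift on the window, then meets all the constraints.

Also, $\sup\{\tilde X(f):f\in E,\ \|f\|\ge\alpha\}$ equals zero with probability zero. By (2.6), a zero supremum would be attained at a point with $\|f\|>\alpha$. A positive constant drift on the window strictly increases the field at every such point. So at most one value of the drift gives a zero supremum.

Let $\mathscr C_n$ be the event that the $n$th system is satisfied. Under $\mu_n$, the joint law of $(\omega,\tilde\omega)$ restricted to $\{\tilde\omega\in\mathscr C_n\}$ is symmetric. Take an almost sure representation of the convergence of $\mu_n$, with a common replacement noise. Then
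$$1\{\tilde\omega_n\in\mathscr C_n\}\to1\{\tilde\omega\in\mathscr C_E\}\quad\text{in probability}.$$
Indeed, constraints with $\|f\|\le\alpha$ are unaffected by the replacement. By (2.4) and the bounds on $N$, those of large size survive it with probability near one. The others converge to constraints on a compact part of $E$, and we have excluded a tie.

The symmetry therefore passes to the limit. Condition on the noise outside the window and integrate out one of the two window noises to obtain (ii).

For uniqueness we adapt an idea from one-dimensional Gibbs systems: boundary conditions that can be exchanged at bounded cost give equivalent measures [Bricmont, Lebowitz and Pfister (1979)].

Let $\omega,\omega'$ be independent, with peak laws $\mu,\mu'$. Let $D$ be an event depending on the noise in some window, and choose $\alpha,\beta$ so that $(\alpha,c_0\beta]$ contains that window. Let $G$ be the event that both configurations satisfy $N(\rho)\le T\sqrt\rho$ at $\rho=c_0\alpha,\alpha,c_0\beta,\beta$. Its complement has probability at most $C/T$.

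Exchange the two noises in $(\alpha,\beta]$. Then, in both configurations and for $\rho=\alpha,\beta$, add the constant drift $-4T/(c_0\sqrt\rho)$ on $(c_0\rho,\rho]$.

On $G$, both new configurations belong to $\mathscr C_E$. After the exchange, the field at $f\in E$ is at most $0$ if $\|f\|\le\alpha$. It is at most $2T\sqrt\alpha$ if $\alpha<\|f\|\le\beta$, and at most $4T\sqrt\beta$ otherwise. By (2.2), the drifts remove these excesses.

Now apply (ii) to the window $(c_0\alpha,\beta]$. The exchange preserves the product of the white noise laws. The Cameron–Martin factor of the drifts is bounded below on $G$ by a positive constant depending on $T$, but not on $\alpha$ or $\beta$. Consequently
$$\mu D\le C_T\,\mu'D+C/T.$$
Such events $D$ form an algebra that generates the Borel sets, because $\omega(f,0)=0$. The inequality extends to all Borel $D$, so $\mu\ll\mu'$.

Property (ii) says that a law is invariant under each window-resampling kernel. The positive and negative parts of an invariant signed measure are invariant. If $\mu\ne\mu'$, the two normalized parts of $\mu-\mu'$ would therefore be mutually singular peak laws. We have just shown that to be impossible. □

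**2.5. LEMMA.** *Let $L$ be an injective linear map from a Euclidean space $H$ into $E^\perp$. Almost surely, the process $X_E(u+Lt)-\frac12|t|^2$ on $E\times H$ tends to $-\infty$ at infinity and has a unique maximizer. The law $\nu(E,L)$ of its $t$-component is absolutely continuous. For fixed dimensions, it depends continuously on $(E,L)$.*

PROOF. Inequality (2.5) passes to the limit, uniformly in $E$, and gives the behavior at infinity.

For distinct $f,f'\in\mathscr F$, there is a set $S$ within a window for which $|S\cap\Gamma(f)|\ne|S\cap\Gamma(f')|$. The drift $x1_S$ changes the maxima over small neighborhoods of $f$ and $f'$ at separated rates, so they tie for at most one $x$. Property (ii) and a countable covering give uniqueness. This is the argument of Kim and Pollard (1990, Lemma 2.6).

A diagonal choice of systems in Theorem 2.4 shows that the peak law is continuous in $E$. Continuity of $\nu$ follows from uniqueness of the maximizer and the uniform bound (2.5).

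For absolute continuity, let $(\hat u,\hat t)$ maximize the unconditioned process
$$X(u+Lt)-\tfrac12h|u|^2-\tfrac12|t|^2$$
over the product of cubic lattices of mesh $h$ in $E$ and $H$, and let $h\to0$. By scaling, the maximizer $u^*$ among points with $t=0$ is of order $O_p(h^{-2/3})$.

The field $X$ has stationary increments. Conditioning on $u^*=u$ therefore imposes the constraints $X(v)\le h\langle u,v\rangle+h|v|^2/2$. For $|u|\le Th^{-2/3}$, these form systems converging to $E$. They are countable, but have positive probability, so their conditional laws are total variation limits of those of finite subsystems. Theorem 2.4 and (2.5) now show that $\hat u-u^*=O_p(1)$ and $\hat t\rightsquigarrow\nu(E,L)$.

By stationarity again, $\mathbb P\{\hat u=u,\hat t=t\}$ is the probability of the constraints
$$X(v+Ls)\le h\langle u,v\rangle+\tfrac12h|v|^2+\langle t,s\rangle+\tfrac12|s|^2,$$
indexed by the nonzero lattice points $(v,s)$. For $|u|\le Th^{-2/3}$ and $|t|\le T$, the right side is at least $|s|^2/4-C_T\|v+Ls\|^{1/2}$. A constraint of size $\sigma$ thus has $|s|\le C_T\min(\sigma^2,\sigma^{1/2})$.

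By Lemma 2.1, for every finite subsystem the gradient of $\log\pi$ with respect to $t$ is bounded by
$$C_T\sum_{i\in\mathbb Z}2^{-i}\min(4^i,2^{i/2})<\infty.$$
For fixed $u$, the probabilities $\mathbb P\{\hat u=u,\hat t=t\}$ with $|t|\le T$ are therefore comparable, uniformly in $h$. Sum over $u$, then let $h\to0$ and $T\to\infty$. □

## 3. Empirical process preliminaries.

From now on assume the conditions of the main theorem. The symbol $\Lambda$ denotes a constant times a power of $\log n$, which may change from line to line. An event has *overwhelming probability* if its complement has probability $O(n^{-K})$ for every $K$. Put
$$Z_n(\theta)=nP_n[g(\cdot,\theta)-g(\cdot,0)],\qquad G_n=Z_n-\mathbb PZ_n.$$
Let $\mathscr B_n$ be a ball of radius $\Lambda n^{-1/3}$ about $0$. On this ball, condition (ii) gives
$$Z_n(\theta)=G_n(\theta)-\tfrac12n|\theta|^2+O(\Lambda).\tag{3.1}$$

**3.1. LEMMA.** *With probability tending to one, $\theta_n\in\mathscr B_n$. With overwhelming probability, for all $\theta,\theta'\in\mathscr B_n$,*
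$$|G_n(\theta')-G_n(\theta)|\le\Lambda\Big(\sqrt{n\|\Phi(\theta')-\Phi(\theta)\|}+\sqrt n\,|\theta'-\theta|+1\Big).$$

PROOF. Apply Bernstein's inequality to all pairs of points in a grid of mesh $n^{-2}$, using (iv) to bound the variances. By (iii), the error from rounding to the grid is at most $\Lambda$ with overwhelming probability.

The same argument, with the variance bound from (iii), gives $|G_n(\theta)|\le\Lambda(\sqrt{n|\theta|}+1)$ on a fixed neighborhood of $0$. Comparison with the drift in (ii) proves the first assertion. □

We next couple the increments about one fixed point with the edge field. The error is small relative to each increment, simultaneously over a wide range of scales. The method follows Berthet and Mason (2006).

It uses an inequality of Zaitsev (1987). A sum of independent centered vectors in $\mathbb R^J$, each of length at most $\tau$, can be coupled with a Gaussian vector of the same covariance so that their distance exceeds a given $x$ with probability at most $CJ^{5/2}\exp(-x/(CJ^{5/2}\tau))$.

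**3.2. LEMMA.** *For each $\kappa>0$ there is a $c>0$ with the following property. For each $\theta\in\mathscr B_n$, the sample can be coupled with a copy of $X$ so that, with overwhelming probability uniformly in $\theta$,*
$$|G_n(\theta')-G_n(\theta)-\sqrt nX(f)|\le n^{-c}\big(\sqrt{n\|f\|}+n^\kappa\big)+\Lambda\sqrt n\,|\theta'-\theta|$$
*for all $\theta'\in\mathscr B_n$, where $f=\Phi(\theta')-\Phi(\theta)$.*

PROOF. Partition the unit ball of $\mathscr F$ into $J\le\Lambda n^{3c\dim\mathscr F}$ cells, so that the cell containing $f$ has diameter at most $n^{-3c}\max(\|f\|,n^{2\kappa-1})$. From each cell that is hit, select a $\theta'$ whose distance from $\theta$ is within $n^{-1}$ of the infimum.

Zaitsev's inequality couples the selected increments with a Gaussian vector, with error at most $\Lambda J^3$. For small $c$ this is less than $n^{\kappa-2c}$. By (ii), removing the centering from the covariance changes each coordinate by at most $\Lambda(\sqrt n|\theta'-\theta|+1)$. Condition (iv) then allows replacement by $\sqrt nX(f)$, at a further cost of
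$$\Lambda\big(n^{-1/6}\sqrt{n\|f\|}+\sqrt n|\theta'-\theta|+1\big).$$
Extend $X$ by its conditional distribution. Lemma 3.1 and the Gaussian modulus of continuity carry the bound from each selected point to the rest of its cell. □

## 4. Limit theorems.

Call $(t_1,\dots,t_{k-1})$, with $t_j\in H_j$, *generic* if its initial segments are generic and $L_k$ has the largest rank $d_k$ that is possible under that restriction.

To see that this is the typical case, write each $t_j$ as the projection on $H_j$ of a free vector $w_j\in\mathbb R^d$. Orthogonal projections onto kernels and ranges are rational functions of a matrix of fixed rank. By induction, the tuple is generic outside the zero set of a nonzero polynomial in the $w_j$. Genericity is an open condition, and all the projections depend smoothly on a generic tuple.

Put
$$\delta_j=n^{-a_j},\qquad\gamma=3^{-d-2},\qquad\varepsilon_n=n^{-1/2-\gamma}.$$
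Then $\delta_0=1$ and, for $1\le j\le d$ and large $n$,
$$n\delta_j^3=\delta_{j-1},\qquad\Lambda\delta_j/\delta_{j-1}\le n^{-\gamma},\qquad\Lambda\delta_j^2/\delta_{j-1}\le\varepsilon_n.\tag{4.1}$$
The last inequality is the reason that no further exponents arise.

Write $\theta^{(j)}$ for the projection of $\theta$ on its own space $K_j$. Fix $k\le m+1$ and a compact set $\mathscr K$ of generic $(k-1)$-tuples. The *tuple of $\theta$* is $(t_1(\theta),\dots,t_{k-1}(\theta))$.

The first lemma corrects a direction in $K_j$ so as to cancel its effect on the edge displacements in $E_{j-1}$.

**4.1. LEMMA.** *Let $j\le k$. Suppose the tuple of $\theta$ lies in $\mathscr K$ and $|\theta^{(i)}|\le\Lambda\delta_i$ for $i<j$. There is a linear map $T_j:K_j\to\mathbb R^d$ such that, uniformly over unit vectors $v$,*
$$|T_jv-v|=O(n^{-\gamma}),\qquad\langle\theta,T_jv-v\rangle=O(\varepsilon_n),$$
$$D\Phi(\theta)T_jv=\delta_{j-1}L_jv+\Pi_{j-1}^\perp B(\theta^{(j)},v)+O(\varepsilon_n).$$

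PROOF. Take $T_1=I$. Given $T_j$ and a unit vector $v\in K_{j+1}$, let $w\in H_j$ solve
$$\delta_{j-1}L_jw=(\Pi_{j-1}^\perp-\Pi_j^\perp)B(\theta^{(j)},v).$$
Then $|w|\le\Lambda\delta_j/\delta_{j-1}$. Define $T_{j+1}v=T_j(v-w)$. By (4.1), both $\langle\theta,w\rangle$ and $B(\theta^{(j)},w)$ are $O(\varepsilon_n)$. Hence
$$D\Phi(\theta)T_{j+1}v=\Pi_j^\perp B(\theta^{(j)},v)+O(\varepsilon_n).$$
Substitute $\theta^{(j)}=\delta_jt_j+\theta^{(j+1)}$ to finish the induction. □

**4.2. COROLLARY.** *Outside an event of probability tending to zero, if the tuple of $\theta_n$ lies in $\mathscr K$, then $|\theta_n^{(k)}|\le\Lambda\delta_k$. For $k=m+1$, the bound improves to $\Lambda n^{-1/2}$.*

PROOF. For a bounded vector $w$, put $s=\|D\Phi(\theta_n)w\|$ and $h=(s/n)^{1/3}+n^{-1/2}$. Compare $\theta_n$ with $\theta_n\pm hw$, using (i), (3.1) and Lemma 3.1. The result is
$$|\langle\theta_n,w\rangle|\le\Lambda\big((s/n)^{1/3}+n^{-1/2}\big).$$
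We know that $|\theta_n^{(1)}|\le\Lambda\delta_1$. For $j=2,\dots,k$ in turn, take $w=T_jv$ with $v$ a unit vector in $K_j$. Then $s\le\Lambda\delta_{j-1}$, so $|\theta_n^{(j)}|\le\Lambda\delta_j$.

When $k=m+1$ we have $L_k=0$, and $s\le C(|\theta_n^{(k)}|+\varepsilon_n)$. The same inequality then forces $|\theta_n^{(k)}|\le\Lambda n^{-1/2}$. □

Now let $k\le m$. Define $\mathscr R(\mathscr K)$ to be the set of $\theta$ with tuple in $\mathscr K$ and $|\theta^{(k)}|\le\Lambda\delta_k$. At level $k$, the units for edge displacement and for the criterion are
$$r=\delta_{k-1}\delta_k,\qquad e=n\delta_k^2=\sqrt{nr}=n^{3^{-k}}.$$
For $\theta\in\mathscr R(\mathscr K)$ and $\theta'=\theta+\Delta$, put
$$f=\frac{\Phi(\theta')-\Phi(\theta)}r,\qquad b=\frac{|\theta'|^2-|\theta|^2}{2\delta_k^2},\qquad y=\frac{|\Delta|}{\delta_k}.$$
Since each $T_j$ is close to the identity, there is a unique representation $\Delta=\sum_{j<k}T_jv_j+T_kv$ with $v_j\in H_j$ and $v\in K_k$. It defines linear coordinates
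$$u=r^{-1}\sum_{j<k}\delta_{j-1}L_jv_j\in E_{k-1},\qquad t=v/\delta_k\in K_k.$$

**4.3. LEMMA.** *Uniformly for $\theta\in\mathscr R(\mathscr K)$ and all $\Delta$,*
$$f=u+L_kt+O\big(n^{-\gamma}(\|u\|+y+y^2)\big),\qquad\Delta/\delta_k=t+O\big(n^{-\gamma}(\|u\|+|t|)\big),\tag{4.2}$$
$$b=\tfrac12y^2+\langle\theta^{(k)}/\delta_k,t\rangle+O\Big(\min\big\{(y^2\|u\|)^{1/3},\,n^{-\gamma}\|u\|\big\}+n^{-\gamma}y\Big).\tag{4.3}$$
*If $y\le\Lambda$, the tuples of $\theta$ and $\theta'$ differ by $o(1)$, and*
$$\theta'^{(k)}=\theta^{(k)}+\Pi_{K_k}\Delta+O(n^{-\gamma}|\Delta|),\tag{4.4}$$
*where $\Pi_{K_k}$ is the projection on the space $K_k$ of $\theta$.*

PROOF. Formula (4.2) follows from Lemma 4.1 and the expansion $\Phi(\theta')-\Phi(\theta)=D\Phi(\theta)\Delta+O(|\Delta|^2)$. The same lemma gives
$$\langle\theta,\Delta\rangle=\sum_{j<k}\delta_j\langle t_j,v_j\rangle+\langle\theta^{(k)},v\rangle+O(\varepsilon_n|\Delta|).$$
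With $q_j=\delta_j/\delta_k\ge n^\gamma$, the first identity in (4.1) yields
$$\delta_j|v_j|/\delta_k^2\le C\min(q_jy,\ \|u\|/q_j^2).$$
This proves (4.3).

For (4.4), induct on the level. The projection on $K_{j+1}$ depends smoothly on $t_1,\dots,t_{j-1}$, so it changes by $O(|\Delta|/\delta_{j-1})$. It is applied to a vector of length at most $\Lambda\delta_j$. The resulting error is $O(n^{-\gamma}|\Delta|)$. □

**4.4. THEOREM.** *Let $k\le m$. Suppose the tuple of $\theta_n$ converges in distribution to an almost surely generic tuple. Then the convergence holds jointly with $t_k(\theta_n)$, whose limiting conditional law is $\nu(E_{k-1},L_k|_{H_k})$.*

PROOF. Choose a compact generic set $\mathscr K_0$ so that $\theta_n\in\mathscr R(\mathscr K_0)$ with probability at least $1-\varepsilon$ for large $n$. Let $\mathscr K$ be a compact neighborhood of $\mathscr K_0$ among the generic tuples. We will first maximize over the earlier levels, and then condition on the result.

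*Step 1: A net for the earlier levels.* Put $\eta=\gamma/2$ and
$$\mathscr S=\{\theta\in\mathscr R(\mathscr K):|\theta^{(k)}|\le n^{-\eta}\delta_k\}.$$
Projection of (4.2) on $E_{k-1}$ gives $\|u\|\le C\|f\|+Cn^{-\gamma}(y+y^2)$. By (4.3) and Young's inequality, whenever the base point $\theta$ lies in $\mathscr S$,
$$b\ge\tfrac14y^2-C\sqrt{\|f\|}-Cn^{-\eta}.\tag{4.5}$$

Construct a net $\mathscr N\subseteq\mathscr S$ greedily. At each step choose a point of smallest norm among those whose image under $\Phi$ is at least $rn^{-\eta}$ from all images already chosen. The net has polynomially many points.

Every point of $\mathscr S$ has a net point with $\|f\|<n^{-\eta}$ and $b\le0$. By (4.5), that net point also has $y=o(1)$.

We attach a net point to any $\theta''\in\mathscr R(\mathscr K)$ whose tuple stays away from the boundary of $\mathscr K$. Put $y''=|\theta''^{(k)}|/\delta_k$. By (4.4), the point $\theta''-T_k\theta''^{(k)}$ belongs to $\mathscr S$. Let $\theta^\sharp$ be its net point. Lemma 4.3, with base point $\theta''$, gives
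$$\frac{\|\Phi(\theta'')-\Phi(\theta^\sharp)\|}r+\frac{|\theta''-\theta^\sharp|}{\delta_k}\le Cy''+o(1),\qquad\frac{|\theta''|^2-|\theta^\sharp|^2}{2\delta_k^2}\ge\tfrac12y''^2-o(1).\tag{4.6}$$

*Step 2: Conditioning.* Let $\theta^*$ maximize $Z_n$ over $\mathscr N$, with ties broken in a fixed order. Fix $\theta\in\mathscr N$. By (4.5), the pairs $(f,b)$ belonging to the other net points form a system. Its sizes lie between $n^{-\eta/2}$ and a power of $n$, and satisfy $y^2\le C\sigma_f$.

Apply Lemma 3.2 at $\theta$ with $n^\kappa=en^{-\eta}$, and rescale $X$. With overwhelming probability, for all $\theta'\in\mathscr B_n$,
$$\left|\frac{Z_n(\theta')-Z_n(\theta)}e-X(f)+b\right|\le Cn^{-c}\big(\sqrt{\|f\|}+n^{-\eta}\big)+\frac{\Lambda y}{\sqrt e}.\tag{4.7}$$
At net points, the right side is at most $n^{-c'}\sigma_f$ for some $c'>0$.

Let $\mathscr C$ be the event that $X$ satisfies the system. Apart from the exceptional event, $\{\theta^*=\theta\}$ lies between the events obtained by replacing $b_f$ with $b_f\pm2n^{-c'}\sigma_f$. There are only $O(\log n)$ dyadic sizes. Corollary 2.2(b) therefore gives
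$$\mathbb P\big(\{\theta^*=\theta\}\,\triangle\,\mathscr C\big)\le o(1)\,\mathbb P\mathscr C+O(n^{-K})\qquad\text{for every }K.$$

Discard the net points for which $\mathbb P\{\theta^*=\theta\}<1/(n|\mathscr N|)$. Their total probability is at most $1/n$. For all other net points, uniformly, we may condition on $\theta^*=\theta$ and still use (4.7). The conditional law of $X$ is then within $o(1)$, in total variation, of its law given $\mathscr C$.

*Step 3: Localization.* Work under this conditioning, on the event $\{\theta_n\in\mathscr R(\mathscr K_0)\}$. Take $\theta''=\theta_n$ in (4.6), and let $(f,b_f)$ belong to its net point. By (4.5)–(4.7),
$$\frac{Z_n(\theta_n)-Z_n(\theta)}e\le X(f+v)-b_f-\tfrac12y''^2+n^{-c'}\sigma_f+o(1),$$
where $\|v\|\le C(1+y'')$, after decreasing $c'$ if necessary.

The left side is at least $-o_p(1)$. The term $n^{-c'}\sigma_f$ is negligible compared with $\ell(\sigma_f)$. Thus (2.5) shows that $y''$ and $\sigma_f$ are $O_p(1)$. It follows from (4.2), (4.5) and (4.6) that the coordinates $(u,t)$ of $\theta_n$ relative to $\theta$ are $O_p(1)$. In particular, the tuples of $\theta_n$ and $\theta^*$ differ by $o_p(1)$ on this event.

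*Step 4: The local limit.* Consider any sequence of retained net points whose tuples converge to a point of $\mathscr K_0$. The corresponding systems converge to the space $E_{k-1}$ of that limit.

Indeed, a constraint of bounded size has bounded coordinates $(u,t)$. Both endpoints lie in $\mathscr S$, so (4.4) forces $t=o(1)$. Hence $f=u+o(1)$ and $b=o(1)$. Conversely, for any bounded $u$, apply (4.6) to the point with coordinates $(u,0)$. This gives a net point with $f=u+o(1)$ and $b=o(1)$.

By Theorem 2.4, Lemma 4.3 and (4.7), the conditional law of $(Z_n(\theta')-Z_n(\theta))/e$ converges, uniformly on compact sets of coordinates, to that of
$$X_{E_{k-1}}(u+L_kt)-\tfrac12|t|^2,\qquad(u,t)\in E_{k-1}\times K_k.$$
The component of $t$ in $\ker L_k$ must vanish at a maximum. By Lemma 2.5 the maximizer is unique, and its $t$-component has law $\nu(E_{k-1},L_k|_{H_k})$.

Use an almost sure representation. On $\{\theta_n\in\mathscr R(\mathscr K_0)\}$, the coordinates of $\theta_n$ are tight and nearly maximize the local process, so they approach this maximizer. By (4.2) and (4.4), $t_k(\theta_n)$ approaches its $t$-component.

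Since the sequence of net points was arbitrary and $\nu$ is continuous, we may average over $\theta^*$. Let $\varepsilon\to0$ to finish. □

PROOF OF THE MAIN THEOREM. Start from the empty tuple and apply Theorem 4.4 for $k=1,\dots,m$. At each step, Lemma 2.5 gives a conditional density on $H_k$. The enlarged limit tuple is therefore almost surely generic, and the induction continues. Corollary 4.2 with $k=m+1$ bounds the remainder. □

PROOF OF COROLLARY 1.2. With $v=\nabla\psi(0)$,
$$\psi(\theta_n)-\psi(0)=\langle v,\theta_n\rangle+O_p(\Lambda n^{-2/3}).$$
The projection of $v$ on $H_k$ is a rational function of the free vectors $w_j$. It either vanishes on all generic tuples or is nonzero almost surely.

If it vanishes for every $k\le m$, only the remainder contributes. Otherwise take the first $k$ for which it does not vanish. The limit is then $\langle v,\tau_k\rangle$, which has a density. □

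## 5. Piecewise smooth criteria.

Let the sample space be the product of $\mathbb R^p$ with a finite set. Here *smooth* means infinitely differentiable. Call $g$ *piecewise smooth* if
$$g(x,\theta)=g_s(x,\theta),\qquad s=\big(1\{\phi_j(x,\theta)\ge0\}\big)_{j\le J},$$
for finitely many smooth functions $g_s$ and $\phi_j$. The *edges* are the surfaces $\{\phi_j(\cdot,0)=0\}$. They are *transversal* if, at each $x$, the $x$-gradients of those $\phi_j(\cdot,0)$ that vanish there are linearly independent.

Suppose $P$ has a smooth density $p$ with compact support. Near the relevant part of edge $j$, choose smooth coordinates $(z,r)$, with $r=0$ on the edge. Lebesgue measure takes the form $(1+O(r))\,dz\,dr$ for a smooth surface measure $dz$. For small $\theta$, the displaced edge is a graph $r=\chi_j(z,\theta)$.

Let $\mathscr Z$ be the disjoint union of the edges, and let $h(z)$ be the jump of $g(\cdot,0)$ across the edge at $z$. Define
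$$Q(dz)=h(z)^2p(z)\,dz,$$
and let $\Phi(\theta)$ be the second-order Taylor polynomial of $\chi_j(z,\theta)$ in $\theta$.

**5.1. THEOREM.** *If $g$ is piecewise smooth with transversal edges, and $P$ has a smooth density with compact support, then $Pg(\cdot,\theta)$ is smooth near $0$. Conditions* (iii) *and* (iv) *hold with this $Q$ and $\Phi$.*

PROOF. Use a partition of unity, taking the nearly vanishing $\phi_j(\cdot,\theta)$ as part of a local coordinate system. The regions of integration then no longer depend on $\theta$, which proves smoothness. Condition (iii) holds because a change $\delta$ in the parameter moves each edge by $O(\delta)$.

Represent $W(\theta)$ as the integral of $g(\cdot,\theta)\sqrt p$ against white noise on the sample space. The function $\sqrt p$ is Lipschitz, since $p$ is nonnegative with bounded second derivatives. Take $|\theta|,|\theta'|\le R$, and put $D=\|\Phi(\theta')-\Phi(\theta)\|$.

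Points at which no sign changes contribute $O(|\theta'-\theta|^2)$ to the variance of the increment. So do points at which two or more signs change, by transversality.

Consider next the part of each edge at distance at least $CR$ from the others. For large $C$, the strips swept out by these parts are disjoint. In each strip, build $X$ from the same white noise as $W$, with the appropriate sign and Jacobian. Use independent noise for the rest of $X$.

On these strips, replacing the weighted jump by $h(z)\sqrt{p(z)}$ makes an error $O(R)$ on a set of measure $O(R)$. Replacing $\chi_j$ by its Taylor polynomial changes a set of measure $O(R^3)$. Both errors have variance $O(R^3)$.

The remaining parts of the edges have surface measure $O(R)$. They contribute $O(RD)$ to the variance of the increment of $X$.

For $W$, take a point $z$ in such a part, together with a pattern of the other signs that occurs near it for a parameter of norm at most $R$. By transversality, the same pattern occurs at parameter $0$ at a point $z'$ of the same edge, within $O(R)$ of $z$ and on no other edge. By continuity,
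$$h(z')^2p(z')\,|\chi_j(z',\theta')-\chi_j(z',\theta)|\le C(D+R^3).$$
Moving back from $z'$ to the actual crossing changes this quantity by $O(R^2)$. Integration over the remaining parts therefore gives $O(RD+R^3)$. □

## 6. Applications.

In these examples the parameter ranges over a small closed ball about the population maximizer. Consistency then follows from a uniform law of large numbers.

**6.1. EXAMPLE.** Every rate in the sequence occurs. Let $r,j,y$ be independent. Take $j$ uniform on $\{1,\dots,d\}$, $y$ a symmetric sign, and $r$ with a smooth, compactly supported density equal to $d$ at the origin. Write $\theta=(\alpha_1,\dots,\alpha_d)$, put $\alpha_0=1$, and define
$$g(r,j,y,\theta)=y\,1\{r\le\alpha_{j-1}\alpha_j\}-\tfrac12|\theta|^2.$$

Here $Q$ is counting measure on $\{1,\dots,d\}$, and $X$ is a sum of $d$ independent two-sided Brownian motions. The space $H_k$ is the $k$th coordinate axis, and $L_k$ acts on it as multiplication by $t_{k-1}$, with $t_0=1$. The conditioning on $E_{k-1}$ involves only the first $k-1$ Brownian motions, so it leaves the $k$th unchanged.

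Let $\zeta_1,\dots,\zeta_d$ be independent copies of the maximizer of two-sided Brownian motion minus $t^2/2$. Brownian scaling gives the joint limit
$$(n^{a_k}\hat\alpha_k)_{k\le d}\rightsquigarrow(\tau_k)_{k\le d},\qquad\tau_1=\zeta_1,\quad\tau_k=|\tau_{k-1}|^{1/3}\zeta_k.$$
Thus $d$ parameters can have $d$ different rates, all slower than $n^{-1/2}$.

**6.2. EXAMPLE.** Consider a binary choice model with a generated regressor. A first equation gives $w=z'\pi_0+\epsilon$, with $z\in\mathbb R^q$, $q\ge2$, $\pi_0\ne0$ and $P(z\epsilon)=0$. A binary response $y$ has conditional success probability above or below $\frac12$ according to the sign of
$$r+\beta_0w+\kappa_0(w-z'\pi_0).$$
Estimate the parameters jointly, by adding a least squares term to the score of Manski (1975):
$$g=(2y-1)\,1\{r+\beta w+\kappa(w-z'\pi)\ge0\}-\tfrac12(w-z'\pi)^2.$$
Assume that the joint density is smooth, compactly supported and not identically zero on the edge, and that the Hessian is nonsingular. Suppose $\kappa_0=0$, so that the generated regressor is in fact unnecessary.

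The Hessian is then block diagonal, with block $-\Sigma=-Pzz'$ for $\pi$. The first level consists of $(\beta,\kappa)$, and $E_1$ is spanned by the functions $w$ and $z'\pi_0$.

A change $v$ in $\pi$ moves the edge at speed $\kappa z'v$. For $\kappa\ne0$, this function belongs to $E_1$ exactly when $v$ is a multiple of $\pi_0$. Hence $d_2=q-1$. The form $B$ vanishes on pairs of $\pi$-directions, so $d_3=0$.

It follows that $n^{4/9}(\hat\pi-\pi_0)$ has a limit law with a density on the hyperplane $\{v:\pi_0'\Sigma v=0\}$. Least squares alone would estimate $\pi_0$ at rate $n^{-1/2}$. Joint estimation slows it to $n^{-4/9}$, even though the Hessian is block diagonal and $\pi$ does not move the edge at the true parameter.

**6.3. EXAMPLE.** Fit a regression function with one split by maximizing the empirical mean of
$$-(y-\beta_1)^2\,1\{x\le s\}-(y-\beta_2)^2\,1\{x>s\}.$$
Assume a smooth, compactly supported joint density, a nonsingular Hessian and a nonzero edge measure $Q$. The edge displacement is linear in the parameters, so $B=0$ and $m=1$.

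The estimator of $(s,\beta_1,\beta_2)$ therefore fluctuates at rate $n^{-1/3}$ along a single line, and it lies within $O_p(n^{-1/2}\log^{C'}n)$ of that line. This agrees with the limit found by Banerjee and McKeague (2007). It also explains why the intermediate rates are absent from that problem: they require the speed of an edge to depend on the parameters.
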